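# The Critical Density of Measurements: Sharp Thresholds for Lasso Support Recovery with Sparse Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study signed support recovery by the Lasso when each entry of the measurement matrix is standard Gaussian with probability $\gamma$ and zero otherwise. With a dense matrix, the threshold for a $k$-sparse signal in $\mathbb R^p$ is $2k\log p$ measurements. Omidiran and Wainwright showed that this number still suffices when $\gamma$ vanishes very slowly, no faster than about $(\log p)^{-1/3}$, and asked for the sample complexity of sparser matrices. We determine it up to a constant factor for all $\gamma\ge k^{-O(1)}$, and up to a factor $1+o(1)$ when $\gamma k\ge\exp(-(\log k)^{1/4})$. For $k=p^\theta$, the dense threshold survives down to the critical density
$$\gamma_c=\frac1k\sqrt{\frac{c(\theta)\log k}{2\log\log k}},\qquad c(\theta)=\begin{cases}1-\theta,&\theta\le1/2,\\ 1/(4\theta),&\theta\ge 1/2,\end{cases}$$
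and no further. Below $\gamma_c$, failure is caused by rare measurements that involve unusually many signal coordinates. The effect depends on the law of the non-zero entries: if they are random signs, $(2+\varepsilon)k\log p$ measurements suffice as soon as $\gamma k\to\infty$.

## 1 Introduction

### 1.1 Overview and Previous Work

#### 1.1.1 Support recovery with the Lasso

Variable selection asks which coordinates of a high-dimensional linear model are active. An unknown signal $\beta^\star\in\mathbb R^p$ with $k$ non-zero entries is observed through
$$Y=X\beta^\star+Z,\qquad X\in\mathbb R^{n\times p},\quad Z\sim\mathcal N(0,\sigma^2I_n),\tag{1}$$
and the goal is to recover its *signed support* $\operatorname{sign}(\beta^\star)$. The standard decoder is the Lasso (Tibshirani, 1996). For i.i.d. Gaussian $X$, Wainwright (2009) proved a phase transition:

- If $n<(2-\varepsilon)k\log(p-k)$, the Lasso fails.
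- If $n>(2+\varepsilon)k\log(p-k)$, a suitably tuned Lasso succeeds, provided the non-zero entries of $\beta^\star$ are large enough.

Dossal et al. (2012) gave explicit finite-sample versions of the positive result.

#### 1.1.2 Sparse measurement matrices

The cost of storing and applying $X$ grows with its number of non-zero entries, so one would like $X$ to be sparse. The basic model is the *$\gamma$-sparsified Gaussian ensemble*
$$X_{ij}=B_{ij}G_{ij},\qquad B_{ij}\sim\operatorname{Ber}(\gamma),\quad G_{ij}\sim\mathcal N(0,1),\tag{2}$$
with all variables independent. Omidiran and Wainwright (2010) proved that $(2+\varepsilon)k\log(p-k)$ measurements still suffice for the Lasso if
$$\gamma^3\min\Big\{k,\ \frac{\log(p-k)}{\log\log(p-k)}\Big\}\to\infty,\tag{3}$$
under further conditions on the penalty and the signal strength. They left open the sample complexity $n(\gamma,p,k)$ of sparser ensembles. We know of no improvement on (3) at the dense threshold, and of no matching converse for the Lasso.

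More is known without computational constraints. Wang, Wainwright and Ramchandran (2010) gave lower bounds for all decoders, whose behavior depends on whether $\gamma k$ diverges, stays bounded or vanishes. Chaabouni and Gamarnik (2025) gave sufficient conditions for maximum likelihood. Very sparse expander matrices support $\ell_1$ minimization (Berinde et al., 2008), but the guarantee there is on $\ell_1$ error and not on the support of the Lasso.

### 1.2 Our work

We address two questions about the ensemble (2):

- **Critical density:** How small can $\gamma$ be before the threshold of the Lasso moves?
- **Sample complexity:** How many measurements does the Lasso need below that density?

#### 1.2.1 Critical density

Corollary 1 shows that the threshold first moves at the density $\gamma_c$ in the abstract. Condition (3) requires more than $n/(\log p)^{1/3}$ non-zero entries per column. We show that $O(\log^{3/2}p)$ are enough. We also need only that the non-zero entries of $\beta^\star$ exceed a constant multiple of $\sigma\sqrt{\log p/(\gamma n)}$.

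#### 1.2.2 Sample complexity

Theorem 2 shows that the sample complexity has order
$$n^\circ:=k\log p+\frac{\log p}{\gamma}\sqrt{\frac{\log k}{\log\big(e+\frac{\log k}{\gamma k}\big)}},\tag{4}$$
and Theorem 1 identifies the leading constant.

The second term appears because sparsification makes the measurements heterogeneous. Row $i$ contributes to the dual certificate of the Lasso with a variance proportional to the number $K_i$ of signal coordinates that it involves. Replacing each $K_i$ by its mean predicts the dense threshold whenever $\gamma k\to\infty$. This prediction is wrong below $\gamma_c$. There, an inactive column that meets a few rows of exceptionally large variance enters the model.

### 1.3 Contributions, Outline and Notations

Our contributions are:

1. Matching necessary and sufficient conditions for the Lasso under (2), including the exact critical density.
2. The order of the sample complexity at every density $\gamma\ge k^{-O(1)}$.
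3. A separation between Gaussian and $\pm1$ non-zero entries at the same density.

Section 2 sets up the problem. Section 3 gives the sharp threshold, Section 4 treats lower densities and sign matrices, and Section 5 concludes. Complete proofs are in the appendices.

We use the following conventions.

- Limits are taken along sequences with $k\to\infty$ and $\limsup k/p<1$. All other parameters may vary along the sequence. In particular, $\log(p-k)=\log p+O(1)$.
- "W.h.p." means with probability tending to one. We write $f\simeq g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ is bounded away from $0$ and $\infty$.
- $\|\cdot\|$ is the Euclidean or operator norm, $X_j$ is the $j$-th column of $X$, and $H^+$ is the pseudoinverse of $H$.
- When a proof splits into asymptotic cases, we pass to subsequences.

## 2 Preliminaries

Let $S$ be the support of $\beta^\star$, let $b=\operatorname{sign}(\beta^\star_S)$, and let $\beta_{\min}=\min_{l\in S}|\beta^\star_l|$. We set
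$$m=\gamma n,\quad d=\gamma k,\quad \ell=\log p,\quad L=\log k,\quad \theta=\frac L\ell,\quad h=\log\Big(e+\frac Ld\Big),\quad\kappa=\frac Lh .$$
Thus $m$ is the expected number of non-zero entries in a column, and $d$ is the mean of $K_i=\sum_{l\in S}B_{il}$. With this notation, $\gamma n^\circ=\ell(d+\sqrt\kappa)$.

For a deterministic $\lambda>0$, the Lasso minimizes
$$\frac1{2m}\|Y-X\beta\|^2+\lambda\|\beta\|_1 .$$
Let $\mathcal R$ be the event that some minimizer has the signs of $\beta^\star$. In our positive results the minimizer is also unique w.h.p. These results assume
$$\lambda\ge C\sigma\sqrt{\ell/m}\qquad\text{and}\qquad\beta_{\min}\ge3\lambda.\tag{5}$$

Flipping both $X_l$ and $\beta_l^\star$ changes neither $\mathcal R$ nor the law of $X$. Hence $\mathbb P(\mathcal R)$ does not depend on $b$, and **in all proofs we take $b$ uniform on $\{\pm1\}^S$ and independent of $(X,Z)$.**

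Let $H=X_S^TX_S$, and let $\Pi$ be the orthogonal projection onto $\operatorname{range}(X_S)^\perp$. Define
$$z=mH^+b,\qquad u=X_SH^+b,\qquad V_j=\langle X_j,u\rangle,\qquad \zeta_j=\frac{\langle X_j,\Pi Z\rangle}{m\lambda}.$$
The first lemma is the usual optimality criterion (Fuchs, 2004; Zhao and Yu, 2006; Wainwright, 2009).

**Lemma 2.1** (Optimality conditions).

(a) *On $\mathcal R$, we have $X_S^Tu=b$ and $|V_j+\zeta_j|\le1$ for all $j\notin S$.*

(b) *Suppose that, for some $c\in(0,1]$,*
$$H\succeq\tfrac m2I,\qquad\max_j\|X_j\|^2\le2m,\qquad\|z\|_\infty\le2,\qquad\max_{j\notin S}|V_j|\le1-c.\tag{6}$$
*If (5) holds with $C=6/c$, then with probability at least $1-2/p$ over $Z$, the minimizer is unique and $\mathcal R$ holds.*

The *sign ensemble* is obtained by replacing $G_{ij}$ with $\operatorname{sign}(G_{ij})$ in (2).

**Lemma 2.2** (Basic concentration). *Let $D=d+L+\log n$. The following hold in both ensembles, with an absolute constant $C$.*

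(a) *W.h.p., $\max_iK_i\le CD$, and for all $j\ne j'$,*
$$\big|\|X_j\|^2-m\big|+|\langle X_j,X_{j'}\rangle|\le C(\sqrt{m\ell}+\ell),\qquad\sum_iB_{ij'}X_{ij}^2\le C(\gamma m+\ell).$$

(b) $\|H-mI\|=O_P(\sqrt{mD}+D)$.

Both lemmas are proved in Appendix E.

## 3 The sharp threshold

For $x,s\ge0$, define
$$q(x)=\lfloor x\rfloor+(x-\lfloor x\rfloor)^2,\qquad Q_\theta(s)=\theta\,q(s/\theta).$$
The threshold is
$$n^\star:=k\log p\cdot\max_{0\le s\le1}\bigg\{(1-s)+\sqrt{(1-s)^2+\frac{\kappa}{d^2}(1-s)\,Q_\theta(s)}\bigg\}.\tag{7}$$
We have $s-\theta/4\le Q_\theta(s)\le s$. Using this, and taking $s=0$ and $s=1/2$ for the lower bound, gives
$$n^\circ/4\le n^\star\le2n^\circ.\tag{8}$$

**Theorem 1** (Phase transition for sparsified Gaussian matrices). *Let $X$ follow (2), with $\gamma k\ge\exp(-(\log k)^{1/4})$. Fix $\varepsilon\in(0,1)$.*

1. *If $n\le(1-\varepsilon)n^\star$, then $\mathbb P(\mathcal R)\to0$ for all sequences $\lambda>0$, $\sigma\ge0$ and $\beta^\star$.*
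2. *If $n\ge(1+\varepsilon)n^\star$ and (5) holds with a large enough $C=C(\varepsilon)$, then $\mathbb P(\mathcal R)\to1$.*

*Proof Sketch.* The proof is in Appendix A. We first show that $mV_j$ is uniformly close to $\langle X_j,\xi\rangle$, where $\xi=X_Sb$. This step uses Hoeffding's inequality over the signs $b$, as in Tropp (2008) and Candès and Plan (2009). Given $B$ and $\xi$, the inner product is Gaussian with variance $\sum_iB_{ij}\xi_i^2$.

We then split the rows into light and heavy ones according to $K_i$. Light rows contribute about $md$ to the variance. For $f\le1$, a fraction $k^{-f}$ of the rows has $\xi_i^2\approx f^2L\kappa/2$. Rows with $f>1$ are too rare to matter. Meeting rows at levels $f_1,f_2,\dots\le1$ therefore has probability about $k^{-\sum f_i}$ and adds a variance proportional to $\sum f_i^2$. The largest value of $\sum f_i^2$ for a given $\sum f_i$ is $q(\sum f_i)$.

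Among $p$ columns we see events of probability down to $1/p$. In (7), a factor $p^{-s}$ is spent on meeting heavy rows and a factor $p^{-(1-s)}$ on the Gaussian tail. $\square$

A related competition between large degrees and large weights governs the top eigenvalue of sparse weighted random graphs (Ganguly, Hiesmayr and Nam, 2024).

**Corollary 1** (Critical density). *Let $X$ follow (2), with $\gamma\ge k^{-C_0}$ for a constant $C_0$. Let $\gamma_c$ be as in the abstract, with $\theta=\log k/\log p$. Fix $\varepsilon\in(0,1)$.*

1. *If $\gamma\ge(1+\varepsilon)\gamma_c$, then Theorem 1 applies and $n^\star=2k\log p$ for all large $k$.*
2. *If $\gamma\le(1-\varepsilon)\gamma_c$, there is $\varepsilon'=\varepsilon'(\varepsilon)>0$ such that $\mathbb P(\mathcal R)\to0$ whenever $n\le(2+\varepsilon')k\log p$.*

*Proof.* See Appendix B. $\square$

Three special cases illustrate (7).

- **Above the critical density.** Sparsification does not change the threshold. Just above $\gamma_c$, a column has order $\log p\,\sqrt{\log k/\log\log k}$ non-zero entries.
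- **Very sparse signals.** Suppose $\theta\to0$ and $\gamma\simeq a\gamma_c$ for a fixed $a\in(0,1]$. Then $Q_\theta(s)\to s$ uniformly, and
$$n^\star\simeq\frac{2k\log p}{a(2-a)} .$$
- **Boundedly many signal coordinates per row.** If $\gamma k=d$ is any positive constant, then
$$n^\star\simeq\frac{k\log p}{d}\sqrt{\frac{\log k}{\log\log k}\,\max_{0\le s\le 1}(1-s)Q_\theta(s)} .$$
No constant multiple of $k\log p$ measurements is then enough.

**Remark 3.1** (Data-driven tuning). When $n\asymp n^\star$, the failure event in the proof of part 1 does not involve $\lambda$. In that range, w.h.p. no point on the Lasso path has the correct signs.

## 4 Lower densities and bounded entries

### 4.1 The sample complexity at every polynomial density

**Theorem 2** (Order of the sample complexity). *Let $X$ follow (2), with $\gamma\ge k^{-C_0}$ for a constant $C_0\ge1$. Let $n^\circ$ be given by (4).*

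1. *If $n=o(n^\circ)$, then $\mathbb P(\mathcal R)\to0$ for all sequences $\lambda>0$, $\sigma\ge0$ and $\beta^\star$.*
2. *There is $C_1=C_1(C_0)$ such that $\mathbb P(\mathcal R)\to1$ if $n\ge C_1n^\circ$ and (5) holds with a large enough absolute constant $C$.*

*Proof Sketch.* The proof is in Appendix C. Far below the threshold, $H$ may be ill-conditioned or singular, so $u$ need not be close to $X_Sb/m$. We use only an upper bound on $\|H\|$. A heavy row has large leverage, and a Littlewood–Offord argument over $b$ turns this into many large coordinates of $u$. For part 2, at densities not covered by Theorem 1, the matrix $H$ is diagonally dominant. $\square$

### 4.2 Sign matrices

**Theorem 3** (Bounded entries). *Let $X$ follow the sign ensemble, with $\gamma k\to\infty$. Fix $\varepsilon>0$. If $n\ge2(1+\varepsilon)k\log p$ and (5) holds with a large enough $C=C(\varepsilon)$, then $\mathbb P(\mathcal R)\to1$.*

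*Proof.* See Appendix D. $\square$

Suppose that $\gamma k\to\infty$, $\gamma=o(\gamma_c)$ and $n\simeq3k\log p$. The Lasso then fails with Gaussian entries, even without noise. It succeeds when the same entries are replaced by their signs. The two ensembles have the same zero pattern and the same first three moments.

**Remark 4.1** (Limitations).

- For $\gamma k<\exp(-(\log k)^{1/4})$, we identify the order of the threshold but not its constant.
- Theorem 3 is a sufficient condition only.
- The lower bounds concern the Lasso itself. They do not apply to thresholded or multi-stage variants.
- The statements are asymptotic. Since $\gamma_c$ involves an iterated logarithm, convergence may be slow.

## 5 Conclusion and Future Work

We determined how many measurements the Lasso needs under the sparsified Gaussian ensemble. The dense threshold persists down to a density only slightly above $1/k$. Below that density, the threshold depends on the tail of the row variances as well as on their average.

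Two natural problems remain. One is the exact constant when $\gamma k$ is polynomially small, where the column norms need not concentrate uniformly. The other is the exact threshold of the sign ensemble when $\gamma k$ is constant.

## References

- R. Berinde, A. Gilbert, P. Indyk, H. Karloff and M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton Conference*, 2008.
- T. T. Cai, R. Han and A. R. Zhang. On the non-asymptotic concentration of heteroskedastic Wishart-type matrix. *Electron. J. Probab.* 27, 2022.
- E. Candès and Y. Plan. Near-ideal model selection by $\ell_1$ minimization. *Ann. Statist.* 37, 2009.
- Y. Chaabouni and D. Gamarnik. The price of sparsity: sufficient conditions for sparse recovery using sparse and sparsified measurements. arXiv:2509.01809, 2025.
- C. Dossal, M.-L. Chabanol, G. Peyré and J. Fadili. Sharp support recovery from noisy random measurements by $\ell_1$ minimization. *Appl. Comput. Harmon. Anal.* 33, 2012.
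- P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* 51, 1945.
- J.-J. Fuchs. On sparse representations in arbitrary redundant bases. *IEEE Trans. Inf. Theory* 50, 2004.
- S. Ganguly, E. Hiesmayr and K. Nam. Spectral large deviations of sparse random matrices. *J. London Math. Soc.*, 2024.
- D. Omidiran and M. J. Wainwright. High-dimensional variable selection with sparse random projections: measurement sparsity and statistical efficiency. *J. Mach. Learn. Res.* 11, 2010. Earlier version: arXiv:0805.3005.
- R. Tibshirani. Regression shrinkage and selection via the lasso. *J. Roy. Statist. Soc. B* 58, 1996.
- J. Tropp. On the conditioning of random subdictionaries. *Appl. Comput. Harmon. Anal.* 25, 2008.
- M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inf. Theory* 55, 2009.
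- W. Wang, M. J. Wainwright and K. Ramchandran. Information-theoretic limits on sparse signal recovery: dense versus sparse measurement matrices. *IEEE Trans. Inf. Theory* 56, 2010.
- P. Zhao and B. Yu. On model selection consistency of Lasso. *J. Mach. Learn. Res.* 7, 2006.

## A Proof of Theorem 1

The appendices use three binomial facts without further comment.

- A binomial variable with mean at most $\mu$ is at least $x\ge\mu$ with probability at most $(e\mu/x)^x$.
- If $\gamma\le1/2$ and $1\le K\le k$, then $\mathbb P(K_i=K)\ge(d/K)^Ke^{-2d}$.
- A column *meets* row $i$ if $B_{ij}=1$. It meets at least one of $N$ given rows with probability at least $\frac12\min\{1,\gamma N\}$.

For every $j\in[p]$, define $a_j\in\mathbb R^S$ by $(a_j)_l=\langle X_j,X_l\rangle\mathbf 1\{l\ne j\}$, and let $T_j=\langle a_j,b\rangle$. When $H$ is invertible,
$$mV_j=\langle a_j,z\rangle\quad(j\notin S),\qquad\|X_j\|^2z_j=mb_j-\langle a_j,z\rangle\quad(j\in S).\tag{9}$$
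Define
$$\Psi(x)=\max_{0\le s\le1}(1-s)\big(2\ell dx+\ell^2\kappa Q_\theta(s)\big).$$
Solving a quadratic equation for each $s$ shows that $m^\star=\gamma n^\star$ satisfies $\Psi(m^\star)=(m^\star)^2$. Since $\Psi(x)/x$ is non-increasing,
$$\frac{\Psi(m)}{m^2}\le\frac{n^\star}{n}\ \text{ if }n\ge n^\star,\qquad\frac{\Psi(m)}{m^2}\ge\frac{n^\star}{n}\ \text{ if }n\le n^\star.\tag{10}$$

The next three propositions assume the density condition of Theorem 1 and $n\asymp n^\star$. Put $\Delta=d+\sqrt\kappa$. Then $h=O(L^{1/4})$, and by (8),
$$m\asymp\ell\Delta,\qquad L^{3/8}=O(\Delta),\qquad\gamma\ge k^{-1-o(1)},\qquad k\ell=O(n),\qquad n\le k^{1+o(1)}\ell.\tag{11}$$
In particular, $\ell=o(m)$, and each of $\ell md$, $\ell^2\kappa$ and $\ell^2d^2$ is $O(m^2)$.

**Proposition A.1** (Linearization). *In probability,*
$$\|H/m-I\|\to0,\qquad\max_{j\in[p]}\frac{\|a_j\|}m\to0,\qquad\max_{j\in[p]}\frac{|\langle a_j,z\rangle-T_j|}m\to0.$$

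**Proposition A.2** (Upper bound). *For every fixed $\eta>0$, w.h.p. $\max_{j\in[p]}T_j^2\le\Psi(m)+\eta m^2$.*

**Proposition A.3** (Lower bound). *For every fixed $\eta>0$, the number of $j\notin S$ with $T_j^2\ge\Psi(m)-\eta m^2$ tends to infinity in probability.*

They are proved in Sections A.1–A.3.

**Sufficiency.** By Lemma 2.1(b), it is enough to prove that (6) holds w.h.p. with some $c=c(\varepsilon)$. Appending inactive columns only makes (6) harder to satisfy. We may therefore increase $p$ to the largest value for which $(1+\varepsilon)n^\star\le n$. By (8), we then have $n\asymp n^\star$.

By (10), $\Psi(m)\le m^2/(1+\varepsilon)$. Propositions A.1 and A.2 give, w.h.p., $H\succeq\frac m2I$ and $\max_j|\langle a_j,z\rangle|\le(1-c)m$. Lemma 2.2(a) gives $\|X_j\|^2=(1+o(1))m$ uniformly in $j$. Now (9) yields the last two conditions in (6).

**Necessity.** If $n=o(n^\star)$, apply part 1 of Theorem 2, whose proof does not use Theorem 1. Assume therefore that $n\asymp n^\star$.

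By (10), $\Psi(m)\ge m^2/(1-\varepsilon)$. Fix an integer $t$. By (9) and Propositions A.1 and A.3, w.h.p. there is a set $J\subseteq S^c$ of size $t$, determined by $(X,b)$, with $|V_j|>1$ for all $j\in J$. By Lemma 2.1(a), the event $\mathcal R$ requires
$$\operatorname{sign}(V_j)\langle\Pi X_j,Z\rangle<0\quad\text{for all }j\in J.\tag{12}$$
This is impossible if $\sigma=0$. Otherwise, Lemma 2.2(a) and Proposition A.1 give, uniformly over $j,j'\notin S$,
$$\langle\Pi X_j,\Pi X_{j'}\rangle=\langle X_j,X_{j'}\rangle-a_j^TH^{-1}a_{j'}=m\big(\mathbf 1\{j=j'\}+o_P(1)\big).$$
Given $(X,b)$, the variables in (12) are thus centered Gaussians whose correlation matrix tends to the identity. Hence $\limsup\mathbb P(\mathcal R)\le2^{-t}$. Since $t$ is arbitrary, $\mathbb P(\mathcal R)\to0$. $\square$

### A.1 Proof of Proposition A.1

By (11), $\log n=O(L+\log\ell)$, so $D=O(d+L+\log\ell)=o(m)$. Lemma 2.2(b) gives the first claim, and also
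$$\delta:=\|mH^{+}-I\|=O_P(\sqrt{D/m}).$$

Fix $j$. Given $X_j$ and $B$, the entries $(a_j)_l$ for $l\in S\setminus\{j\}$ are independent and sub-Gaussian, with variance proxies $\omega_{jl}=\sum_iB_{il}X_{ij}^2$. Thus $\mathbb E\,e^{t(a_j)_l^2}\le(1-2t\omega_{jl})^{-1/2}$ whenever $0\le 2t\omega_{jl}<1$. A Chernoff bound at $t=1/(4\max_l\omega_{jl})$ gives, with probability at least $1-p^{-2}$,
$$\|a_j\|^2\le2\sum_l\omega_{jl}+8\ell\max_l\omega_{jl}.\tag{13}$$
Given $X_j$, Bernstein's inequality gives, with the same probability,
$$\sum_l\omega_{jl}\le2d\|X_j\|^2+C\ell\max_iX_{ij}^2.\tag{14}$$
W.h.p. $\max_{i,j}X_{ij}^2=O(\log(np))=O(\ell)$. By Lemma 2.2(a) and a union bound, w.h.p. $\max_j\|a_j\|^2=O(md+\gamma m\ell+\ell^2)$. Since $m\asymp\ell\Delta$ and $d\le\Delta$,
$$\max_j\frac{\|a_j\|^2}{m^2}=O\Big(\frac1\ell+\frac1k+\frac1{\Delta^2}\Big)\to0.\tag{15}$$

It remains to bound $\langle a_j,z\rangle-T_j=\langle(mH^{+}-I)a_j,b\rangle$.

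**Case 1: $\ell\ge k^2$.** The difference is at most $\delta\sqrt k\,\|a_j\|$ in absolute value, and $\delta^2k=O_P(k\log\ell/\ell)\to0$.

**Case 2: $\ell<k^2$.** Now $D=O(d+L)$, so $\ell\delta^2=O_P(1+L/\Delta)$. Condition on $X$ and apply Hoeffding's inequality to $b$. With probability at least $1-2/p$, the difference is at most $2\sqrt\ell\,\delta\|a_j\|$ in absolute value for all $j$. By (15), the square of this bound divided by $m^2$ is
$$O_P\Big(\Big(1+\frac L\Delta\Big)\Big(\frac1\ell+\frac1k+\frac1{\Delta^2}\Big)\Big).\tag{16}$$
This tends to zero because $L\le\ell$, $\Delta\to\infty$ and $L=o(\Delta^3)$. $\square$

### A.2 Proof of Proposition A.2

Fix $\eta\in(0,1/4]$. It suffices to prove the bound with error $O(\eta m^2)$, where the implied constant does not depend on $\eta$.

For a given $j\in[p]$, write
$$\xi_i=\sum_{l\in S\setminus\{j\}}b_lX_{il},\qquad K_i'=\sum_{l\in S\setminus\{j\}}B_{il},\qquad\Gamma_j=\sum_iB_{ij}\xi_i^2 .$$
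The pairs $(\xi_i,K_i')$ are independent of column $j$, and $\xi_i\sim\mathcal N(0,K'_i)$ given $B$. We can write $T_j=\sqrt{\Gamma_j}\,g_j$, where $g_j$ is standard normal and independent of $(B,\xi)$. For every $j$, we have $K_i'\le K_i$ and $|\xi_i|\le\rho_i:=\sum_{l\in S}|X_{il}|$.

Let $K_0=\eta^2(\kappa+d^2)$. Call row $i$ *light* if $K_i'\le K_0$ and *heavy* otherwise, and split $\Gamma_j=\Gamma_j^{\rm light}+\Gamma_j^{\rm heavy}$ accordingly.

**Light rows.** Put $t=\eta/K_0$. For $K\le K_0$, we have $(1-2tK)^{-1/2}\le1+(1+4\eta)tK$. Hence
$$\mathbb E\exp(t\Gamma_j^{\rm light})\le\exp\big((1+4\eta)tmd\big).$$
With probability at least $1-1/p$, for all $j$,
$$\Gamma_j^{\rm light}\le(1+4\eta)md+2\eta\ell(\kappa+d^2)=md+O(\eta m^2/\ell).\tag{17}$$

**Heavy rows when $d\ge L^{2/3}$.** For large $k$, we have $\mathbb P(K_i>K_0)\le e^{-\eta^2L^{4/3}}$. Since $\mathbb E\rho_i^4\le3k^4$, Cauchy–Schwarz and (11) give
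$$\mathbb E\sum_i\rho_i^2\mathbf 1\{K_i>K_0\}\le2nk^2e^{-\eta^2L^{4/3}/2}=o(\ell).$$
Thus $\max_j\Gamma_j^{\rm heavy}=o_P(\ell)$. Also $\max_jg_j^2\le2(1+\eta)\ell$ w.h.p. With (17), this gives $T_j^2\le2\ell md+O(\eta m^2)$ for all $j$. As $2\ell md\le\Psi(m)$, this case is complete.

**Heavy rows when $d<L^{2/3}$.** Now $h\to\infty$ and $h=\log(L/d)+o(1)$. Set
$$\nu=\sqrt{2(1-\eta)h},\qquad M=(1+\eta)L/\nu,$$
so that $M^2=(1+O(\eta))L\kappa/2$. Since $de^{\nu^2/2}=(ed+L)e^{-\eta h}=o(L)$,
$$\mathbb E\,e^{\nu\rho_i}\le\exp(2de^{\nu^2/2})=k^{o(1)}.\tag{18}$$
Moreover, $K_0\ge\eta^2L/h$, and so $\log(K_0/(ed))\ge(1-o(1))h$. For large $k$, it follows that
$$\mathbb P(K_i>K_0)\le k^{-\eta^2/2}.\tag{19}$$

The function $x^2e^{-\nu x}$ decreases on $[M,\infty)$. By (18) and (11),
$$\mathbb E\sum_i\rho_i^2\mathbf 1\{\rho_i>M\}\le nM^2k^{-1-\eta+o(1)}=o(\ell).$$
So the rows with $|\xi_i|>M$ contribute $o_P(\ell)$ to $\Gamma_j$, uniformly in $j$.

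For the other heavy rows, we use that $\sum f_i^2\le q(\sum f_i)$ whenever all $f_i\in[0,1]$. Indeed, with $\sum f_i$ fixed, the convex function $\sum f_i^2$ is maximized at a vertex, and a vertex has at most one fractional coordinate. Since $q$ is increasing, we obtain
$$\Gamma_j^{\rm heavy}\le M^2q(F_j)+o_P(\ell),\qquad F_j:=\sum_{i\text{ heavy}}B_{ij}\frac{|\xi_i|}M.\tag{20}$$

Note that $(1-\eta)\nu M=(1-\eta^2)L$. Hölder's inequality, (18) and (19) give
$$\mathbb E\,e^{(1-\eta^2)LF_j}\le\exp\Big(m\,\mathbb E\big[e^{(1-\eta)\nu\rho_1}\mathbf 1\{K_1>K_0\}\big]\Big)\le\exp\big(mk^{-\eta^3/2+o(1)}\big)=e^{o(\ell)},$$
where we used $m/\ell=O(L^{2/3})$. The variable $g_j$ is independent of $F_j$, and $\mathbb E\,e^{(1-\eta^2)g_j^2/2}=1/\eta$. Since $(1-\eta^2)(1+\eta)>1$, Markov's inequality and a union bound show that w.h.p.
$$LF_j+g_j^2/2\le(1+\eta)\ell\quad\text{for all }j.$$

Put $s_j=\theta F_j\le1+\eta$. Then $g_j^2\le2\ell(1+\eta-s_j)$ and $Lq(F_j)=\ell Q_\theta(s_j)$. By (17) and (20),
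$$T_j^2\le(1+\eta-s_j)\big(2\ell md+\ell^2\kappa Q_\theta(s_j)+O(\eta m^2)\big).$$
The second factor is $O(m^2)$. If $s_j\le1$, the product is at most $\Psi(m)+O(\eta m^2)$. If $s_j>1$, it is $O(\eta m^2)$. $\square$

### A.3 Proof of Proposition A.3

Again fix $\eta\in(0,1/4]$ and allow an error $O(\eta m^2)$. For $j\notin S$, the vector $\xi=X_Sb$ does not depend on $j$. Given $(X_S,b)$, the variables $T_j=\sqrt{\Gamma_j}\,g_j$ are i.i.d. Since $p-k\asymp p$, it suffices to show that w.h.p.
$$\mathbb P\big(T_j^2\ge\Psi(m)-O(\eta m^2)\,\big|\,X_S,b\big)\ge p^{-1+\eta-o(1)}.\tag{21}$$
Partition the rows into fixed sets $I_0,I_1,I_2$, with $|I_1|=|I_2|=\lfloor\eta n\rfloor$.

**The bulk.** The sum $\sum_{i\in I_0}B_{ij}\xi_i^2$ has mean at least $(1-2\eta)md$. Its variance is at most $3m(d+d^2)=o(m^4/\ell^2)$. By Chebyshev's and Markov's inequalities, w.h.p. the event
$$\sum_{i\in I_0}B_{ij}\xi_i^2\ge(1-2\eta)md-\eta m^2/\ell\tag{22}$$
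has conditional probability at least $1/2$.

If $d\ge L^{2/3}$, then $\kappa=o(d^2)$, so $\Psi(m)=2\ell md+o(m^2)$. Intersecting (22) with $\{g_j^2\ge2(1-\eta)\ell\}$ proves (21). From now on, assume $d<L^{2/3}$.

**Existence of heavy rows.** Uniformly in $f\in(0,1]$,
$$\mathbb P\big(\xi_i^2\ge f^2L\kappa/2\big)\ge k^{-f-o(1)}.\tag{23}$$
To see this, take $K=\lceil f\kappa/2\rceil\le L$. Then $d/K\ge e^{-h}$, so
$$\mathbb P(K_i=K)\ge e^{-Kh-2d}\ge k^{-f/2-o(1)}.$$
Given $K_i=K$, the event $\xi_i^2\ge KfL$ has probability at least $k^{-f/2-o(1)}$. This proves (23).

Let $s$ attain the maximum in $\Psi(m)$. If $s>1-\eta$, then $\Psi(m)=O(\eta m^2)$ and (21) is trivial. Otherwise, write $s/\theta=r+f$, with $r$ an integer and $f\in[0,1)$. Note that $r\le\ell/L$. By (23), the bound $k\ell=O(n)$ and binomial concentration, the following hold w.h.p.

- $I_1$ contains $r$ rows with $\xi_i^2\ge(1-\eta)^2L\kappa/2$.
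- If $f>\eta$, then $I_2$ contains at least $k^{1-f}$ rows with $\xi_i^2\ge(f-\eta)^2L\kappa/2$.

**Meeting them.** Require column $j$ to satisfy (22), to meet all $r$ rows of the first kind and, if $f>\eta$, to meet a row of the second kind. These requirements involve disjoint sets of rows. Their joint conditional probability is at least
$$\gamma^rk^{-f-o(1)}\ge p^{-s-o(1)}.$$
When they hold,
$$\Gamma_j\ge md+\frac{L\kappa}2\big(r+f^2-2\eta(r+1)\big)-O(\eta m^2/\ell)\ge md+\frac{\ell\kappa}2Q_\theta(s)-O(\eta m^2/\ell).$$
The last step uses $L(r+1)\le2\ell$. Independently, $g_j^2\ge2\ell(1-s-\eta)$ with probability at least $p^{-(1-s-\eta)-o(1)}$. Multiplying the two bounds proves (21). $\square$

## B Proof of Corollary 1

Let $A=\kappa/d^2=L/(d^2h)$. We always have $m^\star\ge2d\ell$, with equality exactly when $\Psi(2d\ell)\le(2d\ell)^2$. This condition reads
$$(1-s)\big(4+AQ_\theta(s)\big)\le4\quad\text{for all }s\in[0,1].\tag{24}$$
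For $0<s\le\theta$, the ratio $(1-s)Q_\theta(s)/s$ equals $s(1-s)/\theta$. For $s\ge\theta$, it is at most $1-\theta$. Its maximum is therefore $c(\theta)$, attained at $s=\min\{\theta,1/2\}$. So (24) is equivalent to $Ac(\theta)\le4$.

The quantity $d^2h$ increases with $d$, and $h\simeq\frac12\log L$ when $d\asymp\sqrt{L/\log L}$. Hence, for large $k$:

- $\gamma\ge(1+\varepsilon)\gamma_c$ implies $Ac(\theta)\le4$, which proves part 1.
- $\gamma\le(1-\varepsilon)\gamma_c$ implies $Ac(\theta)\ge4(1+\varepsilon)$.

In the second case, we choose $s$ as follows. If $\theta\ge\varepsilon/8$, take $s=\min\{\theta,1/2\}$. The left side of (24) is then at least $4+4\varepsilon s$. If $\theta<\varepsilon/8$, take a multiple $s$ of $\theta$ in $[\varepsilon/8,\varepsilon/4]$. Then $Q_\theta(s)=s$ and $A\ge4(1+\varepsilon)$, so the left side is at least $4+2\varepsilon s$. In both situations,
$$(m^\star)^2=\Psi(m^\star)\ge\Psi(2d\ell)\ge(1+\varepsilon^2/16)(2d\ell)^2.$$
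Theorem 1 now gives part 2 when $d\ge\exp(-L^{1/4})$. For smaller $d$, we have $k\ell=o(n^\circ)$, and Theorem 2 applies. $\square$

## C Proof of Theorem 2

For large $k$, the assumption $\gamma\ge k^{-C_0}$ gives $1/C_0\le\kappa\le L$. We use the following lemma, proved in Section C.3.

**Lemma C.1.** *For every $\varepsilon>0$ there is $N_0$ with the following property. Let $J_1,\dots,J_N\subseteq S$ be disjoint sets of size $K$, with $N2^{-K}\ge N_0$. Let $v_1,\dots,v_N\in\mathbb R^S$ satisfy $\sum_{l\in J_r}|v_{rl}|\ge\alpha>0$ for all $r$. Then, for uniform signs $b$,*
$$\mathbb P\big(\max_r|\langle v_r,b\rangle|<\alpha/2\big)\le\varepsilon.$$

### C.1 Necessity

Fix a large constant $A$, and for $j\notin S$ let
$$\pi=\mathbb P\Big(\sum_iB_{ij}u_i^2\ge A/\ell\ \Big|\ X_S,b\Big).$$
We will show that
$$\text{w.h.p., either }X_S^Tu\ne b\text{ or }\pi\ge p^{-3/4}.\tag{25}$$

This implies the result. The first alternative rules out $\mathcal R$ by Lemma 2.1(a). For the second, note that a standard normal has square at least $\ell/4$ with probability $p^{-1/8-o(1)}$. Given $(X_S,b)$, each $j\notin S$ therefore satisfies $V_j^2\ge A/4$ independently with probability at least $p^{-7/8-o(1)}$. So w.h.p. some $j$ does. Given $(X,b)$, the variable $\zeta_j$ is either zero or a centered Gaussian, whose density at $x$ is at most $1/(2|x|)$. Thus $|V_j+\zeta_j|\le1$ has conditional probability at most $1/(\sqrt A/2-1)$. Letting $A\to\infty$ gives $\mathbb P(\mathcal R)\to0$.

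We now prove (25).

**Case 1: $d\ge\sqrt\kappa$.** Here $d$ is bounded below, so $h=O(\log L)$, and both $\kappa$ and $d$ tend to infinity. We have $m=o(d\ell)$ and $D=O(d+\ell)$. Lemma 2.2(b) gives $\|H\|=o_P(d\ell)$.

Assume $X_S^Tu=b$, and let $I=\{i:u_i^2\ge A/\ell\}$.

Suppose first that at least $k/2$ columns of $X_S$ meet $I$. Then $|I|\ge k/(2\max_iK_i)$. By Lemma 2.2(a), w.h.p.
$$\pi\ge\tfrac12\min\{1,\gamma|I|\}\ge c/\ell$$
for a constant $c>0$.

Otherwise, at least $k/2$ columns of $X_S$ vanish on $I$. Let $u'$ be $u$ with its coordinates in $I$ set to zero. These columns satisfy $\langle X_l,u'\rangle=b_l$, so $\|H\|\,\|u'\|^2\ge k/2$. The sum $\sum_{i\notin I}B_{ij}u_i^2$ thus has conditional mean $\mu\ge d/(2\|H\|)$, which is at least $8A/\ell$ w.h.p. Its conditional variance is at most $\mu A/\ell$. Chebyshev's inequality gives $\pi\ge1/2$.

**Case 2: $d<\sqrt\kappa$.** Here $d<\sqrt L$, $h\to\infty$ and $m=o(\ell\sqrt\kappa)$.

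If $m<L/4$, each column is zero with probability at least $e^{-2m}\ge k^{-1/2}$. W.h.p. some column of $X_S$ is then zero, and $X_S^Tu\ne b$. So assume $m\ge L/4$. Then $D=O(m)$ and $\|H\|=O_P(m)$.

*Step 1: many coordinates of $u$ are large.* Set
$$K=\max\{1,\lfloor\kappa/10\rfloor\},\qquad\tau^2=\frac L{10K}.$$
Then $K\ge\kappa/20$, $K=o(L)$ and $\tau\to\infty$. Call a row $x_i$ of $X_S$ *flat* if it has exactly $K$ non-zero entries, all with absolute value in $[\tau,2\tau]$.

For large $k$, we have $\mathbb P(\tau\le|G_{11}|\le2\tau)\ge e^{-\tau^2}$. Also $(d/K)^{K-1}\ge e^{-(K-1)h}\ge k^{-1/10}$. The expected number of flat rows is therefore at least
$$\frac{nd}K\,k^{-1/10}\,e^{-2d}\,e^{-K\tau^2}=mk^{4/5-o(1)}.$$
W.h.p. we can form at least $2m\sqrt k$ disjoint batches of $\lceil k^{1/4}\rceil$ flat rows each. Given which rows are flat, their supports are independent uniform $K$-subsets of $S$. So the supports within a given batch are pairwise disjoint with probability $1-O(K^2/\sqrt k)$.

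For a flat row, put $v_i=H^+x_i$, so that $u_i=\langle v_i,b\rangle$. Since $x_i\in\operatorname{range}(H)$,
$$2\tau\sum_{l\in\operatorname{supp}(x_i)}|v_{il}|\ \ge\ \langle v_i,x_i\rangle\ \ge\ \frac{\|x_i\|^2}{\|H\|}\ \ge\ \frac{K\tau^2}{\|H\|}.$$
Condition on $X_S$ and apply Lemma C.1 with $\alpha=K\tau/(2\|H\|)$. Since $2^K=k^{o(1)}$, each batch with disjoint supports contains a row with $|u_i|\ge\alpha/2$, with probability $1-o(1)$ uniformly. By Markov's inequality, w.h.p. at least half of all batches contain such a row. Hence at least $m\sqrt k$ rows satisfy
$$u_i^2\ge\frac{KL}{160\|H\|^2}=:\frac{\omega L}{\ell^2}.\tag{26}$$
Here $\omega\to\infty$ in probability, because $\|H\|=o_P(\ell\sqrt\kappa)$.

*Step 2: an inactive column meets enough of these rows.* Suppose first that $\ell=O(L)$. Then $L/4\le m=o(L\sqrt\kappa)$ forces $\kappa\to\infty$, so $\gamma\ge k^{-1-o(1)}$. Meeting a single row from (26) gives $\sum_iB_{ij}u_i^2\ge A/\ell$. Thus $\pi\ge k^{-1/2-o(1)}\ge p^{-3/4}$.

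Suppose now that $\ell/L\to\infty$. Let
$$r=\min\big\{\lfloor m\sqrt k\rfloor,\ \lfloor\ell/(2C_0L)\rfloor\big\}.$$
A column meets $r$ specified rows from (26) with probability $\gamma^r\ge p^{-1/2}$. If $r$ is the second term of the minimum, these rows contribute at least $\omega/(4C_0\ell)$ to $\sum_iB_{ij}u_i^2$. If $r$ is the first term, then $m\le\ell$, and they contribute at least $m\sqrt k/\|H\|^2$. In both situations the contribution exceeds $A/\ell$ w.h.p. This proves (25). $\square$

### C.2 Sufficiency

If $d\ge1/L$, the result follows from part 2 of Theorem 1 and (8). Assume $d<1/L$.

Let $\rho_i=\sum_{l\in S}|X_{il}|$ and $\rho_{ij}=\sum_{l\in S\setminus\{j\}}|X_{il}|$. With $a_j$ as in Appendix A,
$$\|a_j\|_1\le\sum_iB_{ij}|G_{ij}|\rho_{ij}.$$
Set $\nu=\sqrt h/2$ and $M=(C_0+1)L/\nu$. Since $de^{\nu^2/2}=d(e+L/d)^{1/8}=O(L^{-3/4})$,
$$\mathbb E\big[e^{\nu\rho_i}\mathbf 1\{\rho_i>0\}\big]\le\exp(2de^{\nu^2/2})-1+d=O(L^{-3/4}).\tag{27}$$
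Using $n\le mk^{C_0}$, we deduce
$$\mathbb E\sum_i\rho_i^2\mathbf 1\{\rho_i>M\}\le nM^2k^{-C_0-1}=o(m).$$

For real $g$ and $\rho\ge0$, we have $|g|\rho\le\sqrt\kappa\,g^2\mathbf 1\{\rho>0\}+\rho^2/\sqrt\kappa$. If $\rho\le M$, the last term is at most $4(C_0+1)\sqrt\kappa\,\nu\rho$. Therefore, uniformly in $j\in[p]$,
$$\|a_j\|_1\le4(C_0+1)\sqrt\kappa\,U_j+o_P(m),\qquad U_j:=\sum_iB_{ij}\mathbf 1\{\rho_{ij}>0\}\Big(\frac{G_{ij}^2}4+\nu\rho_{ij}\Big).$$
The variables $\rho_{ij}\le\rho_i$ are independent of column $j$, so (27) gives $\mathbb E\,e^{U_j}\le\exp(O(mL^{-3/4}))$. Hence w.h.p. $\max_jU_j\le2\ell+O(mL^{-3/4})$. As $\kappa\le L$, w.h.p.
$$\max_j\|a_j\|_1\le8(C_0+1)\ell\sqrt\kappa+o(m).$$

Now $m\ge C_1\ell\sqrt\kappa\ge C_1\ell/\sqrt{C_0}$. For large $C_1$, the last display is at most $m/8$, and Lemma 2.2(a) gives $|\|X_j\|^2-m|\le m/8$ for all $j$. Every row of the symmetric matrix $H/m-I$ then has $\ell_1$ norm at most $1/4$. It follows that $H\succeq\frac34mI$ and $\|z\|_\infty\le4/3$. By (9), $|V_j|\le1/6$ for all $j\notin S$. Lemma 2.1(b) completes the proof. $\square$

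### C.3 Proof of Lemma C.1

We use the Littlewood–Offord inequality of Erdős (1945). If a linear combination of independent uniform signs has at least $E$ coefficients of absolute value at least $a$, then it lies in any given open interval of length $2a$ with probability at most $2^{-E}\binom E{\lfloor E/2\rfloor}\le E^{-1/2}$.

Choose an integer $t$ with $2^{-t}\le\varepsilon/2$, and an integer $E$ with $(t+1)E^{-1/2}\le\varepsilon/2$. Generate $b$ by drawing uniform signs $b'$ and then multiplying each block $b'_{J_r}$ by an independent uniform sign $e_r$.

Call $r$ *aligned* if $b'_lv_{rl}\ge0$ for all $l\in J_r$. These events are independent, and each has probability at least $2^{-K}$. If $N_0$ is large, then with probability at least $1-\varepsilon/2$ there are at least $(2E+1)t$ aligned indices. Condition on such a $b'$, and on $e_r$ for the non-aligned $r$. For aligned $r$,
$$\langle v_r,b\rangle=c_r+\sum_{r'\text{ aligned}}c_{rr'}e_{r'},\qquad c_{rr}\ge\alpha.$$
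Draw an arc from $r$ to $r'\ne r$ if $|c_{rr'}|>\alpha/(2t)$.

Suppose some $r$ has at least $E$ outgoing arcs. Cover $(-\alpha/2,\alpha/2)$ by $t+1$ open intervals of length $\alpha/t$. Erdős's inequality gives $\mathbb P(|\langle v_r,b\rangle|<\alpha/2)\le\varepsilon/2$.

Otherwise, the underlying graph has average degree below $2E$. By Turán's theorem, it has an independent set of size $t$. Condition also on the signs outside this set. For each $r$ in the set, $\langle v_r,b\rangle$ is within $\alpha/2$ of $c_r'+c_{rr}e_r$, where $c_r'$ is now a constant. The inequality $|c_r'+c_{rr}e_r|<\alpha$ holds for at most one value of $e_r$. So all $t$ inner products are smaller than $\alpha/2$ in absolute value with probability at most $2^{-t}\le\varepsilon/2$. $\square$

## D Proof of Theorem 3

We verify (6). As in Appendix A, we may append inactive columns until $n\asymp k\ell$, while keeping $n\ge2(1+\varepsilon)k\ell$. Then $m\asymp d\ell$.

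For every $j\in[p]$ and $t>0$,
$$\mathbb E\,e^{tT_j}\le\exp\Big(m\big(e^{d(\cosh t-1)}-1\big)\Big).$$
Take $t=1/d$. Since $d\to\infty$, the exponent is $(1+o(1))m/(2d)$. As $T_j$ is symmetric and $m/d=n/k$,
$$\mathbb P\big(|T_j|>(1-2c)m\big)\le2\exp\Big(-\frac n{2k}\big(1-4c-o(1)\big)\Big).$$
For small enough $c=c(\varepsilon)$, this is $o(1/p)$. Hence w.h.p. $\max_j|T_j|\le(1-2c)m$.

We next check that Proposition A.1 holds for the sign ensemble, with $\Delta=d$. If $d\ge L$, its proof applies unchanged.

If $d<L$, the overlap $\omega_{jl}=\sum_iB_{il}B_{ij}$ is binomial with mean $\gamma m=O(L^2\ell/k)$. For large $k$,
$$\mathbb P(\omega_{jl}\ge6\ell/L)\le\big(O(L^3/k)\big)^{6\ell/L}\le p^{-3}.$$
Since $X_{ij}^2\le1$, inequalities (13) and (14) improve (15) to
$$\max_j\frac{\|a_j\|^2}{m^2}=O\Big(\frac1\ell+\frac1{Ld^2}\Big).$$
The quantity (16) becomes $O_P\big((1+L/d)(1/\ell+1/(Ld^2))\big)$, which tends to zero. The rest of that proof is unchanged.

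Thus w.h.p. $H\succeq\frac m2I$ and $\max_j|\langle a_j,z\rangle|\le(1-c)m$. Lemma 2.2(a) and (9) give (6), and Lemma 2.1(b) applies. $\square$

## E Proofs of Lemmas 2.1 and 2.2

*Proof of Lemma 2.1.* A vector $\hat\beta$ is a minimizer exactly when $r=(Y-X\hat\beta)/(m\lambda)$ satisfies $X^Tr\in\partial\|\hat\beta\|_1$.

(a) If $\hat\beta$ has the signs of $\beta^\star$, then $X_S^Tr=b$ and $\Pi r=\Pi Z/(m\lambda)$. Also $(I-\Pi)r=X_SH^+X_S^Tr=u$. Hence $X_S^Tu=b$, and $\langle X_j,r\rangle=V_j+\zeta_j$ lies in $[-1,1]$.

(b) Define $\hat\beta_{S^c}=0$ and $\hat\beta_S=\beta_S^\star+H^{-1}X_S^TZ-\lambda z$. The corresponding $r$ is $u+\Pi Z/(m\lambda)$. The $k$ coordinates of $H^{-1}X_S^TZ$ and the $p-k$ variables $\lambda\zeta_j$ are centered Gaussians with variance at most $2\sigma^2/m$. With probability at least $1-2/p$, all of them are at most $3\sigma\sqrt{\ell/m}\le c\lambda/2$ in absolute value.

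On this event, $\|\hat\beta-\beta^\star\|_\infty<3\lambda\le\beta_{\min}$, and $|V_j+\zeta_j|<1$ for $j\notin S$. So $\hat\beta$ is a minimizer with the correct signs. All minimizers have the same residual, so the strict inequalities force each of them to be supported on $S$. Uniqueness follows because $H$ is invertible. $\square$

*Proof of Lemma 2.2.* (a) The bound on $\max_iK_i$ follows from the binomial tail and a union bound. Each of the other sums has $n$ i.i.d. terms. Each term is a Bernoulli variable of mean $\gamma'\in\{\gamma,\gamma^2\}$ times an independent variable with bounded sub-exponential norm. By Bernstein's inequality, such a sum is within $C(\sqrt{n\gamma'\ell}+\ell)$ of its mean with probability at least $1-p^{-3}$. A union bound over $j,j'$ gives the claim.

(b) We use the main Gaussian bound of Cai, Han and Zhang (2022). Let $W\in\mathbb R^{p_1\times p_2}$ have independent entries $W_{ab}\sim\mathcal N(0,\sigma_{ab}^2)$ with $\sigma_{ab}\le1$. Put $\sigma_C^2=\max_b\sum_a\sigma_{ab}^2$ and $\sigma_R^2=\max_a\sum_b\sigma_{ab}^2$. Then, for an absolute constant $C$,
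$$\mathbb E\|WW^T-\mathbb EWW^T\|\le C\Big(\sigma_C\sigma_R+\sigma_C^2+\sigma_R\sqrt{\log(p_1\wedge p_2)}+\log(p_1\wedge p_2)\Big).$$

Apply this to $W=X_S^T$, conditionally on $B$. The matrix $\Lambda=\mathbb E[H\mid B]$ is diagonal, with $\Lambda_{ll}=\sum_iB_{il}$. By Bernstein's inequality, w.h.p. $\|\Lambda-mI\|=O(\sqrt{mL}+L)$. So w.h.p. $\sigma_R^2=O(m+L)$ and $\sigma_C^2=\max_iK_i=O(D)$. Markov's inequality gives the claim for the Gaussian ensemble.

For the Gram matrix $H^\pm$ of the sign ensemble, we have
$$H^\pm-\Lambda=\frac\pi2\,\mathbb E\big[H-\Lambda\mid B,\operatorname{sign}(G)\big].$$
The same bound follows from Jensen's inequality. $\square$
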